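# Small Weights Suffice: A Short Analysis of SCARA Precomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural network SCARA of Liao et al. propagates $F$ features over a graph with $n$ nodes and $m$ edges, to absolute error $\lambda$. Its main theorem bounds the propagation time by $O(F\sqrt{m\log n}/\lambda)$ and the memory by $O(nF)$. The existing analysis imports several results on personalized PageRank, then derives a variance trade-off to justify reusing results across features. We show that the trade-off is unnecessary. Every output column is a fixed vector plus independent random walks whose weights are small and total at most one, and this alone gives the precision. The resulting proof has two short lemmas and cites only Hoeffding's inequality. With the same parameters, it lowers the failure bound per entry from $1/n$ to $1/(8n^4)$. It also extends to signed remainders, which the algorithm can produce but the original analysis excludes.

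**Table 1.** Steps in the two analyses. Here $\phi$ is the target failure probability and $c_j$ are the walk weights.

| Step | Liao et al. [1] | This paper |
|---|---|---|
| Cost of one call | Bounds imported from [2, 3], then optimized | Direct count |
| Cost under reuse | Separate discussion of bases and remainders | One bound for all calls |
| Precision of one call | Imported from [2, 3] | No separate step |
| Precision under reuse | Variance calculation, trade-off lemma, and a lemma checking the trade-off | $\sum c_j^2\le(\max c_j)\sum c_j$ |
| Failure bound per entry | $\phi$ | $\phi^4/8$ |

## 1 Introduction

Many scalable graph neural networks propagate node features once, before training, so that the graph affects only the cost of precomputation. SCARA [1] does this with two routines. Feature-Push estimates the personalized PageRank (PPR) of one feature by forward push followed by random walks. Feature-Reuse writes most features as a combination of a few base features plus a remainder, and propagates only the bases and remainders.

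**The Existing Analysis Does More Than Is Needed.** The running time of SCARA is set by its *push coefficients*, the weights given to individual walks. Larger coefficients mean less work, so one must show that the chosen ones are small enough for error $\lambda$. Liao et al. first obtain this for a single call from the analysis of FORA [3]. They then compute a variance parameter for the combined estimator and derive an inequality linking the base coefficient to the remainder coefficient. A further lemma checks that their choices satisfy it.

**Our Contributions.** We observe that both forward push and reuse preserve two properties of plain Monte Carlo sampling: every walk has a small weight, and the weights total at most one. This gives the following results.

- We prove the time and memory theorem of [1], together with its precision guarantee, for SCARA's own parameters. The proof uses no result about PPR as a black box and computes no variance (Table 1).
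- We show that the push coefficients need no relation to each other. A common upper bound is enough.
- We remove the nonnegativity assumption on the decomposition, for a range of parameters that includes those used in [1].

As in the original proof, the time bound counts pushes and walk steps. Section 4.3 accounts for the remaining passes over the feature arrays and shows that the stated bound cannot cover them in general.

**Paper Organization.** Section 2 fixes notation and credits earlier work. Section 3 contains the whole proof. Section 4 compares it with the original and examines the assumptions, and Section 5 concludes.

## 2 Preliminaries and Related Works

**Notations.** Let $G=\langle V,E\rangle$ have $n\ge2$ nodes and $m$ directed edges, counting self-loops. An undirected edge counts in both directions. Node $u$ has out-neighbors $\mathcal N(u)$ and out-degree $d(u)\ge1$, so $\sum_u d(u)=m$. Write $e_u$ for the unit vector at $u$, and define the transition matrix $W$ by $We_u=\frac1{d(u)}\sum_{v\in\mathcal N(u)}e_v$.

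Fix $\alpha\in(0,1)$. At each step, a *walk* stops with probability $\alpha$ and otherwise moves to a uniform out-neighbor. It takes $1/\alpha$ steps in expectation. A walk from $u$ has endpoint distribution $\Pi e_u$, where

$$\Pi=\sum_{l\ge0}\alpha(1-\alpha)^lW^l=\alpha I+(1-\alpha)\Pi W. \tag{1}$$

We use one outside result.

**Hoeffding's Inequality** [5, Theorem 2]. Let $Z$ be a constant plus a finite sum of independent random variables, the $j$-th of which lies in an interval of length $|c_j|$. If $S>0$ and $\sum_jc_j^2\le S$, then for every $\lambda>0$,

$$\Pr\big[|Z-\mathbb EZ|>\lambda\big]\le2\exp(-2\lambda^2/S). \tag{2}$$

**Push-and-Walk Methods.** Monte Carlo estimation of PPR is due to Fogaras et al. [6], and linearity in the source vector appears in Jeh and Widom [7]. The push invariant and the charging argument in our Lemma 1 are those of Andersen, Chung and Lang [2]; see also the survey [8]. The walk count and the balanced threshold come from FORA [3]. We reprove these facts and claim no novelty for them.

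The closest precision arguments are those of FORA and of [1], both based on the variance-sensitive inequality of Chung and Lu [4]. FORA bounds squared weights by weights within a single query, and [1] pools the walks of bases and remainders. Our contribution is to bound the pooled weights directly, which removes the intermediate lemmas. Our comparison is with the July 2022 arXiv version of [1]. We have not examined its later journal extension.

**Other Methods.** SpeedPPR [9] accelerates FORA using power iteration. Wei, Wen and Yang [10] obtain $\widetilde O(\sqrt m/\lambda)$ time for absolute error with a three-phase algorithm built on backward push. Jiang et al. [11] give further upper and lower bounds for constant failure probability. These works concern other algorithms and a single source.

## 3 Proof Framework

### 3.1 Overview

Let $D$ be the degree matrix, $\rho\in[0,1]$ the convolution coefficient, and $X\in\mathbb R^{n\times F}$ the nonnegative feature matrix. Features given on a subset of $V$ are extended by zero. SCARA computes the embedding $D^{\rho-1}\Pi D^{1-\rho}X$.

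As in [1], error is measured after normalization. Let $x_1,\dots,x_F$ be the columns of $D^{1-\rho}X$, each scaled to sum to one. The final multiplication by $D^{\rho-1}$ cannot enlarge the error of an entry, so the task is to estimate each $\Pi x_f$.

**Definition 1 (Approximate Feature PPR).** Let $0<\lambda\le1$ and $0<\phi<1$. An estimate $\hat\pi$ of $\Pi x$ is *$(\lambda,\phi)$-accurate* if $\Pr[|\hat\pi(t)-(\Pi x)(t)|>\lambda]\le\phi$ for every $t\in V$.

Liao et al. require this only for entries above a threshold. Their standard push coefficient is

$$\beta_s=\frac{\lambda^2}{(2\lambda/3+2)\log(2/\phi)},\qquad\text{so}\qquad 2\log\frac2\phi\le\frac{\lambda^2}{\beta_s}\le3\log\frac2\phi. \tag{3}$$

The left inequality will give the precision, and the right one the time. *Propagation time* is the time spent on pushes and walks, with arithmetic and sampling at unit cost. Memory excludes the read-only graph.

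### 3.2 Feature-Push

> **Algorithm 1.** Feature-Push$(y,\beta)$, for $y\ge0$
>
> 1. If $y=0$, return $0$. Set $p\gets0$, $r\gets y$ and $r_{\max}\gets\sqrt{\beta\|y\|_1/m}$.
> 2. While some $u$ has $r(u)>r_{\max}\,d(u)$, *push* $u$: with $a=r(u)$, set
> $$p\gets p+\alpha a\,e_u,\qquad r\gets r-a\,e_u+(1-\alpha)a\,We_u.$$
> 3. If $r=0$, return $p$. Set $N\gets\lceil\|r\|_1/\beta\rceil$ and $w\gets\|r\|_1/N$.
> 4. Place intervals of lengths $r(u)$, $u\in V$, end to end. Cut their union into $N$ pieces of length $w$.
> 5. Independently for each piece, draw a uniform point in it and run a walk from the node whose interval contains the point. Add the *weight* $w$ to $p$ at the walk's endpoint.
> 6. Return $p$.

Nodes awaiting a push are kept in a queue without duplicates, so Step 2 is deterministic and a push costs $O(d(u))$. Steps 4 and 5 locate all starting nodes in one sweep. The workspace is $O(n)$.

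The value of $r_{\max}$ is the one chosen in [1]. That paper starts $r(u)/\beta$ walks at $u$ and leaves rounding unspecified. Steps 3–5 round by stratified sampling [12], and agree with its rule whenever these numbers are integers. Section 4.3 lists the other conventions we adopt in reading its pseudocode.

**Lemma 1.** *Let $\beta>0$ and $T=\sqrt{m\|y\|_1/\beta}$. Algorithm 1 has expected propagation time $O((1+T)/\alpha)$, and its output has mean $\Pi y$. The weights of its walks are deterministic, are at most $\beta$ each, and total at most $\|y\|_1$.*

*Proof.* Assume $y\ne0$. A push keeps $r\ge0$, scans $d(u)$ edges, and lowers $\|r\|_1$ by $\alpha a>\alpha r_{\max}d(u)$. So all pushes together scan at most $\|y\|_1/(\alpha r_{\max})=T/\alpha$ edges. Afterwards $\|r\|_1\le mr_{\max}=\beta T$, so there are at most $\lceil T\rceil$ walks. Their weights satisfy $w\le\beta$ and $Nw=\|r\|_1\le\|y\|_1$.

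By Eq. (1), a push leaves $p+\Pi r$ unchanged, so this vector still equals $\Pi y$ after Step 2. The expected number of walks starting at $u$ is $r(u)/w$. Hence the walks add $\Pi r$ to $p$ in expectation. ∎

### 3.3 Feature-Reuse

> **Algorithm 2.** Feature-Reuse, with precision factor $\gamma\in(0,1]$
>
> 1. Select $n_B$ columns $b_1,\dots,b_{n_B}$ as bases. For each, output $\hat\pi_i=\text{Feature-Push}(b_i,\gamma\beta_s)$.
> 2. Decompose each other column as $x=\sum_i\theta_ib_i+z$, and put $\theta=\sum_i\theta_i$. Output
> $$\sum_i\theta_i\hat\pi_i+\text{Feature-Push}\big(z,(1-\gamma\theta)\beta_s\big).$$

Different calls use independent randomness. Liao et al. select the bases by a nearest-neighbor vote and find the $\theta_i$ greedily. Both rules are deterministic and need $O(n+F)$ workspace. Their analysis takes the decomposition to satisfy

$$\theta_i\ge0\quad\text{for all } i,\qquad\|z\|_1=1-\theta. \tag{4}$$

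The entries of $z$ sum to $1-\theta$, so the second condition says that $z\ge0$. We work in this same setting here, and drop it in Section 4.2.

**Lemma 2.** *Under Eq. (4), every column output by Algorithm 2 is unbiased and $(\lambda,\phi^4/8)$-accurate.*

*Proof.* Regard a base column as the decomposition with one $\theta_i=1$ and $z=0$. By Lemma 1, the output has mean $\sum_i\theta_i\Pi b_i+\Pi z=\Pi x$. Its entry at $t$ is a constant plus

$$\sum_jc_j\,\mathbf 1[\text{walk } j\text{ ends at }t],$$

where the walks are independent and $c_j$ is the weight of walk $j$, multiplied by $\theta_i$ if the walk belongs to base $i$. By Lemma 1 and Eq. (4),

$$0\le c_j\le\beta_s\quad\text{and}\quad\sum_jc_j\le\theta+\|z\|_1=1,\qquad\text{so}\qquad\sum_jc_j^2\le\beta_s.$$

Eqs. (2) and (3) bound the failure probability by $2\exp(-4\log(2/\phi))=\phi^4/8$. ∎

### 3.4 Complexity Analysis

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and set $\phi=1/n$. In the setting of Eq. (4), SCARA precomputation has expected propagation time $O(F\sqrt{m\log n}/\lambda)$ and uses $O(nF)$ memory. Every output column is unbiased and $(\lambda,1/(8n^4))$-accurate.*

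*Proof.* There is one call to Algorithm 1 per column. Every call with nonzero input satisfies

$$\|y\|_1/\beta\le1/(\gamma\beta_s).$$

This is an equality for a base, and follows from $1-\theta\le1-\gamma\theta$ for a remainder. By Lemma 1 and Eq. (3), each call therefore costs $O(1+\sqrt{m/(\gamma\beta_s)})=O(\sqrt{m\log n}/\lambda)$.

The input and output occupy $O(nF)$ words, and the base estimates are part of the output. Columns are processed one at a time in $O(n+F)$ workspace. Lemma 2 gives the precision. ∎

By a union bound, all $nF$ entries are within $\lambda$ simultaneously with probability at least $1-F/(8n^3)$. Only the $n_B$ base calls pay the factor $1/\sqrt\gamma$, so the time bound also holds for varying $\gamma$ whenever $n_B/\sqrt\gamma=O(F)$.

## 4 Analytical Evaluation

The proof of Theorem 3 does not depend on this section.

### 4.1 Proof Comparison

Write $\beta^*$ for the base coefficient and $\beta'$ for the remainder coefficient. The longest argument in [1] establishes precision under the condition

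$$\beta^*<\beta'\le\frac{\lambda^2/\log(2/\phi)-2\theta\beta^*}{2\lambda/3+2}.$$

This implies $\beta^*,\beta'\le\beta_s$, which is all that the proof of Lemma 2 uses about the coefficients. Our argument thus covers every pair allowed by the trade-off. It even allows $\beta^*=\beta'=\beta_s$, so the bases need no extra precision.

The variance calculation is inherited from FORA, which seeks *relative* error and must exploit the small variance at a node of small PPR. For *absolute* error, the range of each walk's contribution is enough, and ranges simply scale under linear combination.

### 4.2 Effect of Signed Remainders

The greedy rule of [1] starts from $z=x$ with all $\theta_i=0$. In round $k$, it picks a base $b_i$ and a scalar $\vartheta$ minimizing $\|z-\vartheta b_i\|_1$. It subtracts $\vartheta b_i$ from $z$ and adds $\vartheta$ to $\theta_i$. It continues only if $2^{-k}\vartheta>\delta_0$, for a fixed $\delta_0>0$.

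This rule can violate Eq. (4). With $x=(1,0)$ and the single base $(q,1-q)$, where $1/2<q<1$, it returns $\theta=1/q$ and a negative remainder. If $\gamma>1/2$, choosing $q<\gamma$ makes $\beta'$ negative, and the algorithm is undefined. If $\gamma=1/2$, then $\beta'$ tends to zero as $q\to1/2$. Some condition on the decomposition is therefore needed for large $\gamma$.

For smaller $\gamma$, none is needed. We handle a signed remainder in the usual way: call Algorithm 1 on its positive and negative parts, both with coefficient $\beta'=(1-\gamma\theta)\beta_s$, and subtract.

**Proposition 4.** *With the greedy rule and without Eq. (4), the time and memory bounds of Theorem 3 hold for every fixed $\gamma\in(0,1/2)$, and the output is unbiased. For $\gamma\le3/8$, every column is $(\lambda,1/n)$-accurate.*

*Proof.* Since $\vartheta=0$ is always a candidate, $\|z\|_1\le1$ throughout. The entries of $z$ sum to $1-\theta$, so $0\le\theta\le2$ throughout, and every step has $|\vartheta|\le2$. Thus $(1-2\gamma)\beta_s\le\beta'\le\beta_s$. Each of the at most $2F$ calls has $\|y\|_1/\beta=O(1/\beta_s)$. Time, memory and unbiasedness follow as before.

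Every step except the last has $\vartheta>0$. While all steps are nonnegative, $\sum_i\theta_i^2\le\theta^2\le4$. A negative last step raises this sum by at most $\vartheta^2\le4$. By Lemma 1, the pooled weights, now signed, satisfy

$$\sum_jc_j^2\le\gamma\beta_s\sum_i\theta_i^2+\beta'\|z\|_1\le(8\gamma+1)\beta_s.$$

For $\gamma\le3/8$ this is at most $4\beta_s$, and Eqs. (2) and (3) bound the failure probability by $\phi=1/n$. ∎

The experiments of [1] use $\gamma=0.2$, which lies in this range.

### 4.3 Effect of Conventions

**Pseudocode.** Apart from rounding, we depart from the printed pseudocode in three places, each time following the analysis in [1].

1. The push threshold is $r_{\max}d(u)$, as in the results that [1] cites. The printed $r_{\max}/d(u)$ appears to be a misprint. On a complete graph with a uniform feature, it forces every node to be pushed, at cost $\Omega(m)$ even for constant $\lambda$.
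2. A push clears $r(u)$ before distributing it, so that mass sent along a self-loop is kept.
3. Degree scaling and normalization are applied once to each column, outside the calls. A remainder therefore keeps its own mass.

**Passes over the Arrays.** Scaling, initialization and the sweeps in Algorithm 1 take $O(nF)$ time in total. Base selection compares all pairs of columns in $O(nF^2)$ time. The greedy rule stops after $O(1)$ rounds because $\vartheta\le2$, and each round needs $n_B$ distances and one weighted median. Decomposition and recombination therefore take $O(nFn_B)$ time. With everything included, the expected time is

$$O\big(F\sqrt{m\log n}/\lambda+nF^2\big).$$

The second term is not counted in [1]. It is absorbed when $nF\le\sqrt{m\log n}/\lambda$, but no algorithm reading dense arrays meets the first term alone for all parameters. To see this, take a graph with only self-loops, so that $m=n$ and $\Pi=I$. Let $F=1$, $\lambda=1/3$ and $x=e_u$ for a uniformly random $u$. An accurate algorithm must write an entry at $u$ with probability at least $1/2$. Within $k$ steps, it reads or writes position $u$ with probability at most $k/n$. It therefore needs $\Omega(n)$ expected time, whereas the first term is $O(\sqrt{n\log n})$.

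## 5 Conclusion

We gave a short proof that SCARA reaches absolute error $\lambda$ in $O(F\sqrt{m\log n}/\lambda)$ expected propagation time and $O(nF)$ memory. The time follows from one bound on the ratio of input mass to push coefficient. The precision follows because the walk weights are at most $\beta_s$ and total at most one, so feature reuse needs no error analysis of its own.
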